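\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{Competitive ratio and regret minimization:\\ optimal interval regret on every metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online algorithms that pay both for their losses and for moving in a metric space. For $N$ states, diameter $D$ and horizon $T$, Daniely and Mansour obtained regret $O(\sqrt{(D+1)|I|\log(NT)})$ on every time interval $I$. We determine the optimal bound on each individual metric space, up to a universal constant. It is
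\[
\min\left\{|I|,\ \sqrt{|I|\big(\Gamma+(D+1)\log(T/|I|)\big)}\right\},
\]
where $\Gamma\le(D+1)\log N$ is a chaining functional of the metric, in which scales are added with the exponent $2/3$. Our algorithm takes $O(N\log T)$ time per round. No algorithm that has optimal regret on the whole horizon improves on it by more than a constant factor, on any metric or at any interval length.

For Metrical Task Systems we also retain the competitive ratio of any given algorithm. Except on very short intervals, we do so without the extra factor of $\sqrt D$ in the earlier regret bound. As an application, we get an efficient $H_k$-competitive paging algorithm with regret $O(\sqrt{k|I|\log T}+k\log T)$ on every interval.
\end{abstract}

\section{Introduction}

Many online problems have the following form. An algorithm occupies a state in a metric space, each request assigns a loss to each state, and changing the state costs the distance traveled. If the algorithm may move after seeing the request, this is a Metrical Task System (MTS) \cite{BLS}. If it must commit beforehand, this is the experts problem with movement costs.

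There are two common ways to evaluate such an algorithm. Competitive analysis compares it, up to a factor, with the best sequence of states. Regret minimization compares it, up to an additive term, with the best single state. An algorithm is \emph{strongly adaptive} if its regret is small on all time intervals at once.

Daniely and Mansour \cite{DM} showed that the two criteria are compatible. Their main theorem gives an algorithm for $N$ experts with switching cost $D$ whose regret on every interval $I\subseteq[T]$ is
\begin{equation}\label{eq:DM}
O\left(\sqrt{(D+1)|I|\log(NT)}\right).
\end{equation}
They apply it to a general metric by charging the diameter $D$ for every move. With an additional regret of $O(D\sqrt{|I|\log T})$, they also preserve the competitive ratio of a given algorithm.

Our main goal is to replace \eqref{eq:DM} by the right bound for the metric at hand. The diameter and the number of points do not determine this bound. For instance, let $D=\log N$. The optimal regret over a long horizon has order $\sqrt T\log N$ on the uniform metric, but only $\sqrt{T\log N}$ on the line. We define a single quantity $\Gamma$, and show that on every metric and for every horizon the minimax regret is $\Theta(\min\{T,\sqrt{\Gamma T}\})$. We then show that adapting to intervals of length $n$ amounts to adding $(D+1)\log(T/n)$ to $\Gamma$, again with matching upper and lower bounds.

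These results also address two questions raised in \cite{DM}. The first is whether $D$ has to multiply the logarithm of the horizon. It does, and the right logarithm is $\log(T/|I|)$. The second is whether preserving the competitive ratio has to cost a factor of $\sqrt D$. It does not, on intervals of length at least about $D\log T$. On shorter intervals, the expression in \eqref{eq:DM} already exceeds $|I|$.

{\bf Related Work.}
For a uniform switching cost and a single interval, the optimal regret is well understood \cite{KV,GVW,AT}. Metric movement costs were studied under bandit feedback in \cite{KLM}, in terms of covering and packing numbers. Strong adaptivity without movement costs was studied in \cite{DGS,JOWW}, among others. Following \cite{DM}, strongly adaptive algorithms with movement costs were given for convex optimization in Euclidean space \cite{ZCP,ZJYY,JEQZ}. For experts, \eqref{eq:DM} is to our knowledge still the best bound, and it is the one used in the recent work \cite{MI}. Competitive ratio and regret have recently been combined for TCP acknowledgment \cite{HKS} and for smoothed convex optimization \cite{ZHJL}. The combiner of \cite{ZHJL} loses $O(1)$ to one algorithm and $O(\sqrt{T\log T})$ to another over the whole horizon. Like ours, it uses lookahead to cope with large one-round costs. For paging, regret $\tilde O(\sqrt{kT})$ on the whole horizon is known, also with fetching costs \cite{PDVI,SNI,MS}.

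Technically, we build on several earlier ideas. Combining time scales through a chain of asymmetric two-expert algorithms is the scheme of \cite{KP,DM}. Our two-expert algorithm uses a shifted multiplicative update, in the spirit of \cite{BCNS}, and we pass between experts and MTS as in \cite{BB}. Our basic learner is the nested logit rule. Close relatives of it appear in \cite{CL,MMRZ}, and our contribution there is the tuning and the movement bound. The quantity $\Gamma$ is a tree version of Talagrand's functional $\gamma_{\alpha,\beta}$ with $\alpha=1$ and $\beta=2/3$ \cite{Tal}. Its duality with packing trees adapts his partitioning scheme; see \cite{DLP,BDOS} for algorithmic versions. Our geometric lower bound uses Riesz products from harmonic analysis. The lower bound for adaptivity refines an argument of \cite{DM}, and is related to the tradeoff in \cite{EKMW}.

\section{Model and Results}

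\subsection{Strongly adaptive expert algorithms with metric movement costs}

Let $(X,d)$ be a pseudo-metric space with $N\ge2$ points and diameter $D$, and write $\Delta=D+1$. The horizon $T$ is known, and an oblivious adversary fixes losses $l_1,\ldots,l_T\in[0,1]^X$. A randomized algorithm picks $x_0\in X$ in advance, and picks $x_t$ after seeing $l_1,\ldots,l_t$. In the \emph{experts problem}, the cost of round $t$ is
\[
l_t(x_{t-1})+d(x_{t-1},x_t).
\]
We write $\ca(I)$ for the expected cost of an algorithm $\ca$ on an interval $I$, and $L^*(I)=\min_x\sum_{t\in I}l_t(x)$. The \emph{regret on $I$} is the supremum of $\ca(I)-L^*(I)$ over loss sequences.\footnote{This charges one more move per interval than \cite{DM} does, which only strengthens the upper bounds. Our lower bounds for experts never use the extra move.} Logarithms are natural, $\log_+=\max\{\log,0\}$, and all hidden constants are universal.

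\begin{definition}\label{def:gamma}
A \emph{partition tree} is a rooted tree whose leaves are the points of $X$, and in which each internal node $v$ has $m_v\ge2$ children. Let $X_v$ be the set of leaves below $v$, and let $\Delta_v=1+\diam(X_v)$. Write $v\succ x$ if $v$ is a proper ancestor of $x$. The \emph{size} of the tree is
\[
\max_{x\in X}\Big(\sum_{v\succ x}(\Delta_v\log m_v)^{2/3}\Big)^{3/2}.
\]
We define $\Gamma=\Gamma(X,d)$ as the smallest size of a partition tree.
\end{definition}

The star has size $\Delta\log N$. In every tree the root has $\Delta_v=\Delta$, and some leaf has $\prod_{v\succ x}m_v\ge N$. Since $(\sum_i y_i^{2/3})^{3/2}\ge\sum_i y_i$, it follows that
\begin{equation}\label{eq:gamma}
\max\{\log N,\ \Delta\log2\}\le\Gamma\le\Delta\log N .
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $(X,d)$ there is an experts algorithm whose regret on every interval $I\subseteq[T]$ is
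\[
O\left(\min\left\{|I|,\ \sqrt{|I|\big(\Gamma+\Delta\log(T/|I|)\big)}\right\}\right).
\]
After preprocessing in time polynomial in $N$ and $\log(2\Delta)$, it takes $O(N\log(2T))$ time per round.\footnote{Arithmetic, exponentials, logarithms and uniform sampling have unit cost.}
\end{theorem}

This bound is optimal on every metric and at every interval length.

\begin{theorem}\label{thm:lower}
Fix $(X,d)$, an experts algorithm and $n\le T$.
\begin{enumerate}
\item The regret on $[n]$ is $\Omega(\min\{n,\sqrt{n\Gamma}\})$.
\item If the regret on $[T]$ is at most $K\sqrt{\Gamma T}$, where $K\ge1$, then on some interval of length $n$ it is
\[
\Omega\left(\min\left\{n,\ \sqrt{n\big(\Gamma+\Delta\log_+(T/(K^2n))\big)}\right\}\right).
\]
\end{enumerate}
\end{theorem}

{\bf Examples.}
\begin{itemize}
\item For a uniform switching cost, $\Gamma=\Delta\log N$. The optimal regret is therefore the minimum of $|I|$ and $\sqrt{(D+1)|I|\log(NT/|I|)}$, up to a constant factor.
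\item If $X$ lies in an $m$-dimensional normed space, then $\Gamma=O(m\Delta+\log N)$. To see this, repeatedly split each set into $2^{O(m)}$ sets of at most half its diameter, and use a star once the diameter is at most $1$. In fixed dimension, the product $D\log N$ thus becomes a sum.
\item Let $X=\prod_{j=1}^h[2^{2^j}]$ with $h\ge2$, where points that first differ in coordinate $j$ are at distance $2^{h-j}$. The natural tree and Corollary~\ref{cor:equiv} give $\Gamma=\Theta(2^hh^{3/2})$. For $T\ge\Gamma$ the minimax regret is $\Theta(\sqrt{DT}(\log D)^{3/4})$, while \eqref{eq:DM} is no better than $D\sqrt T$.
\end{itemize}

\subsection{Metrical Task Systems and competitive analysis}

In an MTS the losses belong to a given set $\cl\subseteq[0,1]^X$, and the cost of round $t$ is $l_t(x_t)+d(x_{t-1},x_t)$. Regret is defined as before. An algorithm is \emph{$\alpha$-competitive} if its expected cost is at most $\alpha$ times the cost of the best sequence of states, plus a constant that does not depend on $T$. The algorithm of Theorem~\ref{thm:main} has the same guarantee in this model. We can also keep up with any given algorithm.

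\begin{theorem}\label{thm:mts}
Let $\ca_\base$ be an MTS algorithm, let $0<\beta\le\Delta$, and put $\Lambda=\log(e(T+\Delta)/\beta)$. There is an algorithm $\ca$, with per-round overhead $O(N\log(2T))$, such that
\begin{enumerate}
\item $\ca([t])\le\ca_\base([t])+\beta$ for every loss sequence and every $t\le T$. In particular, if $\ca_\base$ is $\alpha$-competitive, then so is $\ca$.
\item The regret of $\ca$ on every interval $I$ is
$O\big(\sqrt{|I|(\Gamma+\Delta\Lambda)}+\Delta\min\{|I|,\Lambda\}\big)$.
\end{enumerate}
Conversely, suppose that $\cl=[0,1]^X$ and that distinct states are at distance at least $1$. Then there is an $\ca_\base$ with the following property. For each $n$ with $\Gamma+\Delta\Lambda\le n\le T$, every algorithm satisfying item 1 has regret $\Omega(\sqrt{n(\Gamma+\Delta\Lambda)})$ on some interval of length $n$.
\end{theorem}

To compare with \cite{DM}, take $\beta=\Delta/2$ and $T\ge2$, so that $\Lambda=O(\log T)$. Since $\min\{|I|,\Lambda\}\le\sqrt{|I|\Lambda}$, our bound is never worse than theirs. For $|I|\ge\Delta\Lambda$ the second term is absorbed by the first, and the regret is within \eqref{eq:DM}. Under item 1, an additive term of order at least $D$ is unavoidable (Remark~\ref{rem:additive}).

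\subsection{Paging}

Consider $P$ pages and a cache of size $k$. We use the model of \cite{DM}. A state is a set $C$ of $k$ pages, the distance is $|C\setminus C'|$, and a request $i\notin C$ has loss $2$, which pays for fetching $i$ and then restoring $C$. A sequence of states gives a paging schedule of no greater cost, and vice versa. Here the losses are very restricted, and our combiner gives much more than a bound in terms of $\Gamma$.

\begin{corollary}\label{cor:paging}
There are two paging algorithms, each with amortized time $\mathrm{poly}(P,\log(2T))$ per round, such that
\begin{itemize}
\item The first has regret $O(\sqrt{k|I|\log(eT/|I|)})$ on every interval $I$.
\item The second is $H_k$-competitive, where $H_k=\sum_{i\le k}1/i$, and on every interval $I$ it has regret $O(\sqrt{k|I|\log(2T)}+k\min\{|I|,\log(2T)\})$.
\end{itemize}
\end{corollary}

The corresponding bound in \cite{DM} is $O(k\sqrt{|I|\log(PT)})$.

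\section{Overview of the Proofs}

{\bf The upper bound.}
We run exponential weights at every node of a partition tree. Suppose for the moment that all nodes of depth $j$ have the same $\Delta_j$, the same $m_j$ and the same learning rate $u_j/\Delta_j$. Put $w_j=\Delta_j\log m_j$. The cost of learning is $\sum_jw_j/u_j$.

A level-by-level analysis bounds the movement in a round by $\sum_ju_j$. This is wasteful. Level $j$ reacts only to the $j$-th increment of the martingale obtained by revealing a random leaf from the top down. Since the loss is bounded, the variances of these increments sum to at most $1$. The movement is therefore at most $\|u\|_2$. Minimizing $\sum_jw_j/u_j+T\|u\|_2$ gives $u_j\propto w_j^{1/3}$, and regret of order $\sqrt T(\sum_jw_j^{2/3})^{3/4}$.

{\bf The lower bound.}
The adversary places random signs of amplitude $a_j$ on level $j$. It redraws them about every $\Delta_j/a_j$ rounds, so that chasing them is not worth the movement. The best fixed state then gains about $\sqrt{Ta_jw_j}$ from level $j$. Adding the levels would require $\sum_ja_j\le1$ to keep the losses bounded. We instead take the imaginary part of a product $\prod_j(1\pm\mathrm ia_j)$, which is bounded as soon as $\sum_ja_j^2\le1$. The best choice is $a_j\propto w_j^{1/3}$, and it matches the upper bound. A greedy construction shows that every metric contains a well separated tree on which this strategy loses only a constant factor.

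{\bf Combining algorithms.}
The combiner of \cite{DM} needs its inputs to move slowly. An arbitrary base algorithm does not, and this is the source of the extra $\sqrt D$. We use an implicit update, which accepts any nonnegative costs. It pays for its own switches by inflating the cost of only one of its two inputs.

\section{Future Directions}

Our characterization allows all loss vectors. Paging shows that a restricted set $\cl$ can make the problem much easier, and it would be interesting to find an analogue of $\Gamma$ for a pair $(X,\cl)$. The $k$-server problem is a natural first case.

Theorem~\ref{thm:mts} also leaves some questions open. We do not know the exact additive term on very short intervals. Its lower bound concerns algorithms that track a base algorithm additively, so it does not rule out a smaller logarithmic factor when only the competitive ratio has to be preserved. Finally, we have assumed throughout that the horizon is known.

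\section{Online Optimization with Movement Costs}

\subsection{Notations and conventions}

For a sequence $c_1,c_2,\ldots$ we write $c(I)=\sum_{t\in I}c_t$. From Section~\ref{sec:two} to the end of this section we work in the MTS model, and use only that $\Delta\ge1$ is an upper bound on the diameter.

\subsection{From experts to task systems and back}

Let $\bar d(x,y)=d(x,y)+1[x\ne y]$. This is a metric of diameter $\Delta$. For every $l\in[0,1]^X$,
\begin{equation}\label{eq:toMTS}
l(x)+d(x,y)\le l(y)+\bar d(x,y).
\end{equation}
Thus, in each round, the experts cost under $d$ is at most the MTS cost under $\bar d$. If distinct points are at distance at least $1$, then also
\begin{equation}\label{eq:fromMTS}
l(x)+d(x,y)\le2\big(l(y)/2+d(x,y)\big).
\end{equation}
In that case, running an MTS algorithm on halved losses gives an experts algorithm with at most twice its cost.

\subsection{An algorithm for two experts}\label{sec:two}

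The following procedure receives two sequences of nonnegative costs. It chooses the weight $z_t$ of the second expert after seeing the costs of round $t$.

\begin{algorithm}[H]
\caption{Two experts (with parameters $\eps,\delta\in(0,1]$)}\label{alg:two}
\begin{algorithmic}[1]
\STATE Set $z_0=0$ and $\eta=\eps/(4\Delta)$
\FOR{$t=1,2,\ldots$}
\STATE Receive $a_t,b_t\ge0$ and let $g_t=a_t-(1+\eps)b_t$
\STATE Let $\phi_t(z)=z-z_{t-1}-\eta(z+\delta)g_t$
\STATE If $\phi_t(0)\ge0$, set $z_t=0$. Else, if $\phi_t(1)\le0$, set $z_t=1$. Else, let $z_t$ be the root of $\phi_t$ in $(0,1)$
\STATE Output $c_t=(1-z_t)a_t+z_tb_t+\Delta|z_t-z_{t-1}|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:two}
For every interval $I$ and every $t$,
\begin{enumerate}
\item[(a)] $c(I)\le a(I)+\eps\delta\,b(I)+5\Delta/\eps$,
\item[(b)] $c(I)\le(1+2\eps)b(I)+(5\Delta/\eps)\log(e/\delta)$,
\item[(c)] $c([t])\le a([t])+\eps\delta\,(b([t])+\Delta)$,
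\item[(d)] $c_t\le(1+\eps)\max\{a_t,b_t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all three cases of the update, $(u-z_t)\phi_t(z_t)\ge0$ for every $u\in[0,1]$. That is,
\begin{equation}\label{eq:vi}
\eta(z_t+\delta)(u-z_t)g_t\le(u-z_t)(z_t-z_{t-1}).
\end{equation}
Taking $u=z_{t-1}$ shows that $z_t-z_{t-1}$ lies between $0$ and $\eta(z_t+\delta)g_t$. Hence $|z_t-z_{t-1}|\le4\eta\max\{a_t,b_t\}$, which gives (d). It also follows that $(z_{t-1}-z_t)_+\le2\eta(z_t+\delta)b_t$, so
\[
\Delta|z_t-z_{t-1}|\le\Delta(z_t-z_{t-1})+\eps(z_t+\delta)b_t .
\]
Therefore
\begin{equation}\label{eq:ct}
c_t-\eps\delta b_t-\Delta(z_t-z_{t-1})\ \le\ a_t-z_tg_t\ =\ (1+\eps)b_t+(1-z_t)g_t .
\end{equation}
Let $\psi_u(z)=\int_u^z\frac{y-u}{y+\delta}\,dy$. This function is nonnegative and convex on $[0,1]$, so \eqref{eq:vi} gives
\begin{equation}\label{eq:psi}
\eta(u-z_t)g_t\le\psi_u'(z_t)(z_{t-1}-z_t)\le\psi_u(z_{t-1})-\psi_u(z_t).
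\end{equation}
We have $\psi_0\le1$, $\psi_1\le\log(1+1/\delta)\le\log(e/\delta)$ and $1/\eta+\Delta\le5\Delta/\eps$. Summing \eqref{eq:ct} over $I$ and using \eqref{eq:psi} gives (a) for $u=0$, and (b) for $u=1$.

For (c), use $u=0$ and $z_0=0$. The remaining boundary term is
\[
\Delta z_t-\frac{\psi_0(z_t)}{\eta}=\Delta\int_0^{z_t}\Big(1-\frac{4y}{\eps(y+\delta)}\Big)dy\le\Delta\eps\delta,
\]
because the integrand is at most $1$, and is negative for $y\ge\eps\delta$.
\end{proof}

\subsection{Combining algorithms}

\subsubsection{Combining two algorithms}

Let $\ca$ and $\cb$ be MTS algorithms. Let $a_t,b_t$ be numbers, available in round $t$, that bound their costs in that round. The \emph{combination} of $\ca$ and $\cb$ draws one independent uniform threshold $\omega\in(0,1)$ and runs Algorithm~\ref{alg:two}. At time $t$ it occupies the state of $\cb$ if $\omega\le z_t$, and the state of $\ca$ otherwise.

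It changes sides with probability $|z_t-z_{t-1}|$. By the triangle inequality, its cost is at most that of the side it now follows, plus $\Delta$ if it changed sides. So its expected cost over $\omega$ is at most $c_t$.

The construction can be iterated, with $c$ serving as the sequence $a$ of the next combination. None of the sequences depends on the thresholds. By induction, the last sequence bounds the cost of the last algorithm, in expectation over all the thresholds.

\subsubsection{Combining many algorithms}

\begin{definition}
Let $G>0$. A \emph{$G$-learner} consists of an MTS algorithm $\cs_n$ for each integer horizon $n\ge G$. The regret of $\cs_n$ on $[n]$ must be at most $\sqrt{Gn}$, and its expected movement in each round must be at most $\sqrt{G/n}$.
\end{definition}

\begin{theorem}\label{thm:combine}
Suppose we are given a $G$-learner, an algorithm $\ca$ and $\kappa\in(0,1]$. Put $\lambda(n)=\log\frac{eT}{\kappa n}$ and $F(n)=G+\Delta\lambda(n)$. There is an algorithm $\cc$ such that
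\begin{enumerate}
\item $\cc([t])\le\ca([t])+O(\sqrt{\kappa\Delta T})$ for all $t\le T$.
\item If $M\ge0$ and $\ca(I)\le3|I|+M$ for all intervals and loss sequences, then the regret of $\cc$ on every interval of length $n$ is $O(M+\min\{n,\sqrt{nF(n)}\})$.
\end{enumerate}
At any time, $\cc$ runs $\ca$ and $O(\log(2T))$ copies of the learner, with $O(1)$ extra work per copy.
\end{theorem}

\begin{proof}
The function $F$ is decreasing. For $m\le n\le T$ we have $F(n)\ge\Delta$, and hence
\begin{equation}\label{eq:F}
F(m)\le F(n)(1+\log(n/m)).
\end{equation}
Let $J=\lfloor\log_2T\rfloor$. Call a level $j\in\{0,\ldots,J\}$ \emph{active} if $2^j\ge F(2^j)$. The active levels, if there are any, form a range $j_0,\ldots,J$, with $j_0\ge1$ and $2^{j_0}\ge G+\Delta$. For active $j$ let
\[
\eps_j=\sqrt{\Delta\lambda(2^j)/2^j}\le1,\qquad\delta_j=\kappa2^j/T\le1 .
\]
Note that $\log(e/\delta_j)=\lambda(2^j)$, that $\eps_{j+1}\le\eps_j/\sqrt2$, and that $\kappa\lambda(2^j)\le\log(eT/2^j)$. Summing over the active levels, we get
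\begin{equation}\label{eq:sums}
\sum_j\eps_j=O(1),\qquad
\sum_j\eps_j\delta_j\le\sqrt{\frac{\kappa\Delta}{T}}\sum_j\sqrt{\frac{2^j}{T}\log\frac{eT}{2^j}}=O\Big(\sqrt{\frac{\kappa\Delta}{T}}\Big).
\end{equation}

\emph{The algorithm.} Draw $\sigma$ uniformly from $\{0,\ldots,2^J-1\}$. A \emph{block} of level $j$ is a maximal subset of $[T]$ on which $\lfloor(t+\sigma)/2^j\rfloor$ is constant. It is \emph{full} if it has $2^j$ rounds. Algorithm $\cb_j$ runs a fresh copy of $\cs_{2^j}$ on each block of level $j$. Let $b^j_t$ be its realized cost in round $t$, including the move caused by a restart.

Start from $\ca$, and let $c^{J+1}$ be its realized costs. For $j=J,\ldots,j_0$, combine the current algorithm with $\cb_j$, using $a=c^{j+1}$, $b=b^j$ and the parameters $\eps_j,\delta_j$. Call the output sequence $c^j$. Let $\cc$ be the last algorithm and $c$ the last sequence, so that $\cc(I)\le\E c(I)$. If no level is active, $\cc=\ca$.

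\emph{The cost of one round.} A given round is a restart of $\cb_j$ with probability at most $2^{-j}$. The expected movement of $\cb_j$ in that round is thus at most $\Delta2^{-j}+\sqrt{G2^{-j}}$. Each of these numbers is at most $2$, and their sum over the active levels is $O(1)$. Hence $\E b_t^j\le3$ and $\E\max_jb_t^j=O(1)$.

If some level is active, then $\Delta\le T$. So item 1 follows from Lemma~\ref{lem:two}(c) and \eqref{eq:sums}. Moreover, Lemma~\ref{lem:two}(d) and \eqref{eq:sums} give $c_t=O(c_t^{J+1}+\max_jb_t^j)$. Under the assumption of item 2, every fixed interval $I$ therefore satisfies
\begin{equation}\label{eq:crude}
\E c(I)=O(|I|+M).
\end{equation}

\emph{Full blocks.} Condition on $\sigma$, and let $K$ be a full block of an active level $j$. For each active $i\le j$, the block $K$ is a union of full blocks of level $i$, so $\E b^i(K)\le3\cdot2^j$. Also $\E b^j(K)\le L^*(K)+\sqrt{G2^j}+\Delta$. Apply Lemma~\ref{lem:two}(b) at level $j$, and Lemma~\ref{lem:two}(a) at the lower levels. This gives
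\begin{align}
\E c(K)-L^*(K)&\le\sqrt{G2^j}+\Delta+11\sqrt{\Delta\lambda(2^j)2^j}+\sum_{j_0\le i<j}\Big(3\cdot2^j\eps_i\delta_i+\frac{5\Delta}{\eps_i}\Big)\nonumber\\
&=O\Big(\sqrt{2^jF(2^j)}\Big),\label{eq:block}
\end{align}
where we used \eqref{eq:sums}, $\Delta\le2^j\le T$ and $\Delta/\eps_i\le\sqrt{\Delta2^i}$.

\emph{General intervals.} Let $|I|=n$. Suppose first that level $\lfloor\log_2n\rfloor$ is inactive. Then $n\le4F(n)$ by \eqref{eq:F}, and \eqref{eq:crude} suffices.

Otherwise $n\ge2^{j_0}$. Consider the maximal full blocks of active levels that are contained in $I$. They are disjoint, and there are at most two of each level. Their values $L^*(K)$ sum to at most $L^*(I)$. The uncovered rounds lie among the first $2^{j_0}$ and the last $2^{j_0}$ rounds of $I$. These two intervals do not depend on $\sigma$, so by \eqref{eq:crude} they contribute $O(2^{j_0}+M)$. Since level $j_0-1$ is inactive, \eqref{eq:F} gives $2^{j_0}\le2\sqrt{2^{j_0}F(2^{j_0})}$. By \eqref{eq:block} and \eqref{eq:F}, the regret is
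\[
O\Big(M+\sum_{j:\,1\le2^j\le n}\sqrt{2^jF(2^j)}\Big)=O\big(M+\sqrt{nF(n)}\big).
\]
Together with \eqref{eq:crude}, this proves item 2.
\end{proof}

\begin{corollary}\label{cor:combine}
Given a $G$-learner, we can construct the following.
\begin{enumerate}
\item An algorithm with regret $O(\min\{n,\sqrt{n(G+\Delta\log(eT/n))}\})$ on every interval of length $n$.
\item For any $\ca_\base$ and $0<\beta\le\Delta$, an algorithm that satisfies items 1 and 2 of Theorem~\ref{thm:mts}, with $G$ in place of $\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply Theorem~\ref{thm:combine} with $\kappa=1$, $M=0$ and an algorithm $\ca$ that never moves.

For the second part, let $\ca$ be the combination of $\ca_\base$ with an algorithm that never moves. Here $a$ and $b$ are their respective realized costs, $\eps=1$ and $\delta=\beta/(2(T+\Delta))$. Since $b_t\le1$, Lemma~\ref{lem:two} gives
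\[
\ca([t])\le\ca_\base([t])+\beta/2,\qquad\ca(I)\le3|I|+O(\Delta\Lambda).
\]
Now apply Theorem~\ref{thm:combine} with $\kappa=\min\{1,c_0\beta^2/(\Delta T)\}$. For a small enough universal $c_0>0$, this adds at most $\beta/2$ to the cost of each prefix. For $n\ge\Delta$ we have $\lambda(n)=O(\Lambda)$, so the regret is $O(\sqrt{n(G+\Delta\Lambda)}+\Delta\Lambda)$. For $n<\Delta$ it is $O(n+\Delta\Lambda)=O(\Delta\Lambda)$. Finally, a round never costs more than $2\Delta$, which gives the stated bound when $n<\Lambda$.
\end{proof}

\section{Experts and Metrical Task Systems}

\subsection{Algorithms}

Fix a partition tree of size $G$, and set $\Delta_x=0$ for its leaves. For $\nu\in\mathbb R^X$ and a node $c$, let $\nu_c=\sum_{x\in X_c}\nu(x)$. Define the norm
\[
\|\nu\|=\frac12\sum_{(v,c)}(\Delta_v-\Delta_c)|\nu_c|,
\]
where $(v,c)$ ranges over the pairs of a parent and a child. The weights $\Delta_v-\Delta_c$ telescope along paths. Hence
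\begin{equation}\label{eq:local}
\|\nu\|\le\tfrac12\Delta_v\|\nu\|_1\quad\text{whenever $\nu$ is supported on $X_v$ and has total mass $0$.}
\end{equation}
We use the standard optimal coupling on a tree.

\begin{lemma}\label{lem:coupling}
Let $p,p'$ be distributions on $X$. Given $x\sim p$, we can sample $x'\sim p'$ in time $O(N)$ so that $\E\bar d(x,x')\le\|p-p'\|$.
\end{lemma}

\begin{proof}
Leave mass $\min\{p(x),p'(x)\}$ at each leaf $x$. Then go up the tree. At each node, match proportionally as much as possible of the surplus left by its children with the deficit left by its children. The mass left unmatched at $c$ is $|p_c-p'_c|$. This is therefore the probability that exactly one of $x,x'$ lies in $X_c$.

If $x\ne x'$ have lowest common ancestor $u$, the weights $\frac12(\Delta_v-\Delta_c)$ on the path between them sum to $\Delta_u\ge\bar d(x,x')$. This proves the bound. To sample, compute the unmatched masses of the fewer than $2N$ nodes. Climb from $x$ until its mass is matched, and then descend in proportion to the deficits.
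\end{proof}

We now define the learner for horizon $n$. For an internal node $v$, let
\[
w_v=\Delta_v\log m_v,\qquad\eta_v=\frac{\theta\,w_v^{1/3}}{\Delta_v},\qquad\text{where }\theta=\frac{2G^{1/6}}{\sqrt n}.
\]
Given $L\in\mathbb R^X$, set $\Phi_x=L(x)$ at the leaves. For an internal node $v$ and each child $c$ of $v$, set
\[
\Phi_v=-\frac1{\eta_v}\log\Big(\frac1{m_v}\sum_{c'}e^{-\eta_v\Phi_{c'}}\Big),\qquad
q_c=\frac{e^{-\eta_v\Phi_c}}{\sum_{c'}e^{-\eta_v\Phi_{c'}}},
\]
where $c'$ ranges over the children of $v$. Let $p(L)$ be the distribution of the leaf reached by descending from the root with the probabilities $q_c$. Let $\Phi(L)$ be the value at the root.

\begin{algorithm}[H]
\caption{Nested exponential weights (with horizon $n$)}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Set $L_0=0$ and draw $x_0\sim p(L_0)$
\FOR{$t=1,\ldots,n$}
\STATE Set $L_t=L_{t-1}+l_t$
\STATE Move from $x_{t-1}\sim p(L_{t-1})$ to $x_t\sim p(L_t)$ using Lemma~\ref{lem:coupling}
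\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
Algorithm~\ref{alg:tree} takes $O(N)$ time per round. It is a $G$-learner for $(X,\bar d)$, and hence also for $(X,d)$.
\end{theorem}

\begin{proof}
Two passes over the tree compute $p(L)$, which gives the running time.

Fix a round $t$ and consider $L=L_{t-1}+sl_t$ for $s\in[0,1]$. A dot denotes a derivative in $s$. Write $p=p(L)$, and let $\mu_v$ be the mean of $l_t$ under $p(\cdot\mid X_v)$. Induction from the leaves gives $\dot\Phi_v=\mu_v$. Hence $\dot q_c=-\eta_vq_c(\mu_c-\mu_v)$ for each child $c$ of $v$. By the product rule,
\begin{equation}\label{eq:pdot}
\dot p=-\sum_v\eta_v\sum_{c\text{ child of }v}p_c\,(\mu_c-\mu_v)\,p(\cdot\mid X_c).
\end{equation}
The term of $v$ is supported on $X_v$ and has total mass $0$. By \eqref{eq:local} and Cauchy--Schwarz,
\[
\|\dot p\|\le\frac\theta2\sum_{(v,c)}p_cw_v^{1/3}|\mu_c-\mu_v|
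\le\frac\theta2\Big(\sum_vp_vw_v^{2/3}\Big)^{1/2}\Big(\sum_{(v,c)}p_c(\mu_c-\mu_v)^2\Big)^{1/2}.
\]
On the right, the first sum equals $\E_{x\sim p}\sum_{v\succ x}w_v^{2/3}\le G^{2/3}$. By the law of total variance, the second sum is the variance of $l_t$ under $p$, which is at most $1/4$. Integrating over $s$, the expected movement in the round is at most
\[
\theta G^{1/3}/4=\tfrac12\sqrt{G/n}.
\]

It remains to bound the losses. From \eqref{eq:pdot},
\[
\langle l_t,\dot p\rangle=-\sum_{(v,c)}\eta_vp_c(\mu_c-\mu_v)^2\le0 .
\]
Therefore $\langle l_t,p(L_t)\rangle\le\int_0^1\langle l_t,p\rangle\,ds=\Phi(L_t)-\Phi(L_{t-1})$. Since $\Phi(0)=0$, the total expected loss is at most $\Phi(L_n)$. For every child $c$ of $v$ we have
\[
\Phi_v\le\Phi_c+\frac{\log m_v}{\eta_v}=\Phi_c+\frac{w_v^{2/3}}\theta .
\]
Following the path to the best leaf gives $\Phi(L_n)\le L^*([n])+G^{2/3}/\theta=L^*([n])+\frac12\sqrt{Gn}$. Adding the movement completes the proof.
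\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of the upper bound in Theorem~\ref{thm:mts}]
Take a partition tree of size $G=O(\Gamma)$. One exists by definition, and Corollary~\ref{cor:equiv} below finds one efficiently. Theorem~\ref{thm:tree} gives a $G$-learner. For Theorem~\ref{thm:main}, apply Corollary~\ref{cor:combine}(1) to $(X,\bar d)$, and use \eqref{eq:toMTS} and $\Delta=O(\Gamma)$. For Theorem~\ref{thm:mts}, apply Corollary~\ref{cor:combine}(2) to $(X,d)$.
\end{proof}

\subsection{A lower bound for every metric}

\begin{definition}
A \emph{packing tree} is a rooted tree whose leaves are some of the points of $X$. Each internal node $v$ has $m_v\ge2$ children and a radius $r_v\ge1$, such that
\begin{itemize}
\item $r_u\le r_v/2$ for every internal child $u$ of $v$, and
\item any two leaves whose lowest common ancestor is $v$ are at distance at least $r_v$.
\end{itemize}
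Its \emph{size} is the minimum of $\big(\sum_{v\succ x}(r_v\log m_v)^{2/3}\big)^{3/2}$ over its leaves $x$. A single leaf has size $0$.
\end{definition}

The proof of the next lemma is deferred to Section~\ref{sec:duality}.

\begin{lemma}\label{lem:duality}
In time polynomial in $N$ and $\log(2\Delta)$, one can construct a partition tree of size $G$ and a packing tree of size $Q$ such that $G=O(Q+\log N)$.
\end{lemma}

\begin{lemma}\label{lem:riesz}
Let $Q$ be the size of a packing tree, or let $Q=\log N$. Every experts algorithm has regret at least $\min\{n,\sqrt{nQ}\}/256$ on $[n]$.
\end{lemma}

\begin{proof}
We may assume that $Q>0$. For $Q=\log N$ we use the star on $X$ with radius $1$. It may fail the separation condition, and we treat it separately at the one place where this matters. By padding with zero losses, it is enough to prove the bound with $128$ in place of $256$ when $n$ is a power of two.

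\emph{Parameters.} Going down the tree, define amplitudes $a_v\ge0$ by
\[
a_v^2=\min\Big\{\Big(\frac{r_v\log m_v}{Q}\Big)^{2/3},\ 1-\sum_{u\succ v}a_u^2\Big\}.
\]
By the definition of $Q$, every leaf $x$ and every internal node $v$ satisfy
\begin{equation}\label{eq:amp}
\sum_{u\succ x}a_u^2=1,\qquad r_v\log m_v\ge Qa_v^3 .
\end{equation}
Replace each maximal subtree whose root has amplitude $0$ by one of its leaves. For each remaining internal node $v$, let $B_v$ be the largest power of two not exceeding $\min\{n,r_v/a_v\}$. Let $k_v$ be the largest power of two not exceeding $\min\{\log_2m_v,n/B_v\}$. Both are at least $1$, and $q_v=n/(k_vB_v)$ is an integer. By \eqref{eq:amp},
\begin{equation}\label{eq:kB}
k_vB_v\ge\tfrac14\min\{n,\ r_v\log m_v/a_v\}\ge\tfrac14a_v^2\min\{n,Q\}.
\end{equation}
Keep $2^{k_v}$ of the children of $v$, and label them by the vectors in $\{\pm1\}^{k_v}$. Let $X'$ be the set of leaves that remain.

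\emph{Losses.} For each internal node $v$, split $[n]$ into blocks of $B_v$ consecutive rounds. Give each block a uniform sign, independently over all blocks and nodes. Divide the blocks of $v$ into $k_v$ groups of $q_v$ blocks each. Suppose that $x$ lies below the child of $v$ labeled $s$, and that round $t$ lies in a block of $v$ with sign $\zeta$ and group $g$. Then we set $\xi_{v,t}(x)=s_g\zeta$. For $x\in X'$ define
\[
f_t(x)=\frac1{16}\,\mathrm{Im}\prod_{v\succ x}\big(1+\mathrm i\,a_v\,\xi_{v,t}(x)\big),\qquad l_t(x)=\frac12-f_t(x),
\]
where $\mathrm i=\sqrt{-1}$. By \eqref{eq:amp}, the product of any subset of these factors has modulus at most $\sqrt e$. In particular $l_t(x)\in[0,1]$. Outside $X'$ we set $l_t=1$.

\emph{Every algorithm pays at least $n/2$.} Given the states $x_t$ of the algorithm, let $y_0$ be a point of $X'$ nearest to $x_0$, with $y_0=x_0$ if $x_0\in X'$. Let $y_t=x_t$ if $x_t\in X'$, and $y_t=y_{t-1}$ otherwise. The losses of $y$ are at most those of $x$. By the triangle inequality and the choice of $y_0$, on every prefix $y$ moves at most twice as much as $x$.

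Let $\cf_t$ be generated by the algorithm's randomness and by the signs of all blocks that start by round $t$. Then $y_t$ is $\cf_t$-measurable. For $x\in X'$ define
\[
h_t(x)=\sum_{t'=t+1}^n\E[f_{t'}(x)\mid\cf_t].
\]
A factor whose sign is not yet revealed has mean $1$, and is independent of the other factors. So the conditional expectation keeps exactly the factors of those nodes $v$ for which $t$ and $t'$ lie in the same block. In particular, $h_0=h_n=0$.

We claim that $|h_t(x)-h_t(x')|\le d(x,x')/2$ on $X'$. For the star, $a_v=B_v=1$, and so $h_t=0$. For a packing tree, let $v$ be the lowest common ancestor of $x\ne x'$. The factors above $v$ are the same for both points. Including the factor of a further node $u$ changes a product by at most $\sqrt e\,a_u$, and this factor is kept for fewer than $B_u$ values of $t'$. We have $a_uB_u\le r_u$, and the radii at least halve along each of the two paths down from $v$. Hence
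\[
|h_t(x)-h_t(x')|\le\frac{\sqrt e}{16}\cdot4r_v\le\frac12d(x,x'),
\]
as claimed. Since $\E f_t(y_{t-1})=\E[h_{t-1}(y_{t-1})-h_t(y_{t-1})]$, we obtain
\[
\E\sum_{t=1}^nf_t(y_{t-1})=\E\sum_{t=1}^{n-1}\big(h_t(y_t)-h_t(y_{t-1})\big)\le\E\sum_{t=1}^{n-1}d(x_{t-1},x_t).
\]
Thus the expected cost of the algorithm is at least $n/2$.

\emph{Some state pays less.} Let $\vartheta=\frac14\min\{1,\sqrt{Q/n}\}$. A sum $S$ of $q$ independent signs has $\E S^2=q$ and $\E S^4\le3q^2$, so $\E|S|\ge\sqrt{q/3}$ by H\"older's inequality.

At a node $v$, consider choosing the child $s$ for which $s_g$ is the majority sign of group $g$, with ties broken by fair coins. By symmetry $s$ is uniform. Conditioned on $s$, the variable $s_g\zeta$ of every block has the same mean, which does not depend on $s$. By \eqref{eq:kB}, this mean is at least $1/\sqrt{3q_v}\ge\vartheta a_v$. Use this rule with a suitable probability, and choose an independent uniform child otherwise, so that the mean is exactly $\vartheta a_v$.

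Make these choices independently at all nodes, and follow them from the root to a leaf $x^*$. The event $x^*=x$ is an intersection of independent events, one for each $v\succ x$, and each involves only the randomness of its own node. The factors therefore remain independent given this event, and
\[
\E[f_t(x^*)\mid x^*=x]=\frac1{16}\,\mathrm{Im}\prod_{v\succ x}(1+\mathrm i\,\vartheta a_v^2).
\]
This product has modulus at least $1$. By \eqref{eq:amp}, its argument $\sum_{v\succ x}\arctan(\vartheta a_v^2)$ lies in $[\pi\vartheta/4,\vartheta]$. So its imaginary part is at least $\vartheta/2$, and $\E L^*([n])\le n/2-n\vartheta/32$.

The expected regret is thus at least $n\vartheta/32=\min\{n,\sqrt{nQ}\}/128$, and some fixed loss sequence attains this bound.
\end{proof}

\begin{corollary}\label{cor:equiv}
Every packing tree has size $O(\Gamma)$. For the trees of Lemma~\ref{lem:duality}, both $G$ and $Q+\log N$ are $\Theta(\Gamma)$.
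\end{corollary}

\begin{proof}
By Theorem~\ref{thm:tree} for an optimal tree, and by \eqref{eq:toMTS}, regret $\sqrt{\Gamma n}$ is achievable for every $n\ge\Gamma$. Comparing with Lemma~\ref{lem:riesz} for large $n$ proves the first claim. With \eqref{eq:gamma}, it gives $\Gamma\le G=O(Q+\log N)=O(\Gamma)$.
\end{proof}

Item 1 of Theorem~\ref{thm:lower} follows by applying Lemma~\ref{lem:riesz} to the larger of $Q$ and $\log N$.

\subsection{A lower bound for adaptivity}

Fix distinct points $u,v$ at distance $D$. Let $\ca^\circ$ be the algorithm that picks one of them by a fair coin and stays there.

\begin{lemma}\label{lem:adapt}
Let $\beta>0$, and suppose that an experts algorithm satisfies $\ca([T])\le\ca^\circ([T])+\beta$ on every loss sequence. Let $n\le T$ and $Y=T\sqrt{\Delta/n}/\beta$. Then on some interval of length $n$, the regret of $\ca$ is $\Omega(\min\{n,\sqrt{n(\Gamma+\Delta\log_+Y)}\})$.
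\end{lemma}

\begin{proof}
If $n<\Delta$ or $Y<440$, the claim follows from Theorem~\ref{thm:lower}(1), since $\Delta=O(\Gamma)$. Otherwise, define the positive integers
\[
B=\lfloor\Delta\rfloor,\qquad k=\min\{\lfloor n/B\rfloor,\ \lfloor\log_{11}(Y/40)\rfloor\},\qquad q=\lfloor n/(Bk)\rfloor .
\]
Let $R=\sqrt{Bkn}/12$, which is $\Omega(\min\{n,\sqrt{n\Delta\log Y}\})$. In view of Theorem~\ref{thm:lower}(1), it suffices to find an interval of length $n$ with regret above $R$. Suppose there is none.

If $D\ge1$, let $\chi(x)=d(u,x)/D-1/2$. If $D<1$, let $\chi(u)=-1/2$ and $\chi=1/2$ elsewhere. Consider a window of $n$ rounds, with all earlier losses fixed. The window starts with $kq$ blocks of $B$ rounds. In block $j$ the loss is $1/2+\zeta_j\chi$, where the $\zeta_j$ are independent uniform signs. In the remaining rounds all losses are $1/2$. Let $W(\zeta)$ be $n/2$ minus the expected cost of $\ca$ in the window given $\zeta$, not counting the last move.

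Moving a total distance $m$ between the rounds of a block saves at most $m$ in loss. Indeed, for $D\ge1$ the saving is at most $(B-1)m/D$, and for $D<1$ a block is a single round. The first state played in block $j$ is independent of $\zeta_j$. Hence $\E W\le0$.

On the other hand, the assumed regret bound against $u$ gives $W\ge\frac B2\sum_j\zeta_j-R$. By the Paley--Zygmund inequality and symmetry, a sum of $q$ signs is at least $\sqrt q/2$ with probability at least $3/32>1/11$. Splitting the signs into $k$ groups, we see that with probability at least $11^{-k}$,
\[
W\ge Bk\sqrt q/4-R\ge R .
\]
Since $\E W\le0$, some $\zeta$ must have $W(\zeta)\le-11^{-k}R$.

Choose such a $\zeta$ in each of $\lfloor T/n\rfloor$ successive windows, and use the loss $1/2$ in any leftover rounds. In every round $l_t(u)+l_t(v)=1$, so $\ca^\circ([T])=T/2$. However,
\[
\ca([T])-\frac T2\ge\Big\lfloor\frac Tn\Big\rfloor11^{-k}R\ge\frac T{2n}\cdot\frac{40}Y\cdot\frac{\sqrt{\Delta n/2}}{12}>\beta,
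\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Apply Lemma~\ref{lem:adapt} with $\beta=K\sqrt{\Gamma T}$. Then $T/(K^2n)=Y^2\Gamma/\Delta$, and so $\Delta\log_+(T/(K^2n))\le2\Delta\log_+Y+\Gamma$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mts}]
Take $\ca_\base=\ca^\circ$, and run the given algorithm on halved losses. By \eqref{eq:fromMTS}, this is an experts algorithm with at most twice the regret on each interval. It satisfies the assumption of Lemma~\ref{lem:adapt} with $2\beta$. Since $\beta\le\Delta\le n\le T$, we have $Y\ge\frac12\sqrt{T/\beta}$, and hence $\Lambda=O(1+\log_+Y)$. The claim follows because $\Delta=O(\Gamma)$ and $n\ge\Gamma+\Delta\Lambda$.
\end{proof}

\begin{remark}\label{rem:additive}
The additive term in Theorem~\ref{thm:mts} cannot be dropped. Take two states at integer distance $D\ge1$, and $2\Delta$ windows of $2\Delta$ rounds each. In the middle of each window, the loss flips between $(0,1)$ and $(1,0)$. The base algorithm always occupies the state of loss $0$, and pays $D$ per window. Every trajectory pays at least $D$ in a window, and at least $D+1$ unless it moves exactly at the flip. So an algorithm within $\beta\le\Delta$ of the base moves at some flip with probability at least $1/2$. Its regret on that single round is at least $D/2$, although $T$ is only $4\Delta^2$.
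\end{remark}

\section{Paging}

Divide all costs by $2$. A miss now has loss $1$, a fetch costs $1/2$, and we may take $\Delta=k/2+1$. The learner below is a discrete form of gradient descent for caching \cite{PDVI,SNI}. It maintains its caches by an exchange argument in the style of \cite{BBK}.

\begin{lemma}\label{lem:paging}
Paging has a $16k$-learner. For horizon $n$, it takes $O(Pn)$ time to initialize and $O(P)$ time per round.
\end{lemma}

\begin{proof}
Let $M=\lceil\sqrt{n/k}\rceil$. We maintain $M$ caches, initially equal, and follow one whose index is drawn uniformly at the start. Let $y_j$ be the number of caches that contain page $j$, so that $\sum_jy_j=kM$.

On a request $i$ with $y_i=M$, do nothing. Otherwise, draw $j$ uniformly from $S=\{j:y_j>0\}$ and replace $y$ by $y+e_i-e_j$. To carry this out when $j\ne i$, take a cache $C$ with $i\notin C$. If $j\in C$, replace $j$ by $i$. If not, take a cache $C'$ containing $j$ and a page $h\in C\setminus C'$. Replace $h$ by $i$ in $C$, and replace $j$ by $h$ in $C'$. There are at most two fetches in total, so the expected movement is at most $1/M\le\sqrt{k/n}$. For the running time, keep for each page doubly linked lists of the caches that do and do not contain it.

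Fix a cache $C^*$, and let $\Psi=\frac12\|y-M\mathbf 1_{C^*}\|_2^2$. Initially $\Psi\le kM^2$. The mean of $y_j-M\cdot1[j\in C^*]$ over $j\in S$ is $(kM-M|C^*\cap S|)/|S|\ge0$. So, given the past, the expected increase of $\Psi$ on a request $i$ is at most
\[
y_i-M\cdot1[i\in C^*]+1 .
\]
This bound also holds when $y_i=M$. The update does not decrease $y_i$, so our expected loss exceeds that of $C^*$ by at most $1[i\in C^*]-y_i/M$. Summed over $n$ rounds, this is at most $(kM^2+n)/M$ in expectation. With the movement, the regret is at most $kM+2n/M\le4\sqrt{kn}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paging}]
Apply Corollary~\ref{cor:combine} to this learner. At each level, all the initializations together take $O(PT)$ time. For the second algorithm, take $\beta=\Delta$, and let $\ca_\base$ be the paging algorithm of \cite{ACN}, which is $H_k$-competitive and takes time polynomial in $k$ per request.
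\end{proof}

\section{Proof of Lemma~\ref{lem:duality}}\label{sec:duality}

Let $s_j=2\cdot8^j$, and for $j\ge1$ let $r_j=s_{j-1}/2=8^{j-1}$. Let $J\ge1$ be minimal with $s_J\ge D$. Then $r_J\le\Delta$.

{\bf Greedy nets.}
We define sets $X=Z_{-1}\supseteq Z_0\supseteq\cdots\supseteq Z_J$, maps $\pi_j:Z_{j-1}\to Z_j$ and values $V_j:Z_j\to[0,\infty)$. The functions $V_{-1}$ and $V_0$ are identically $0$.

For $j=0,\ldots,J$, scan $Z_{j-1}$ in nonincreasing order of $V_{j-1}$. If the current point $y$ is within distance $s_j$ of a point already placed in $Z_j$, let $\pi_j(y)$ be such a point. Otherwise, add $y$ to $Z_j$ and let $\pi_j(y)=y$. Distinct points of $Z_j$ are then more than $s_j$ apart, $Z_J$ is a single point, and
\begin{equation}\label{eq:greedy}
d(y,\pi_j(y))\le s_j,\qquad V_{j-1}(\pi_j(y))\ge V_{j-1}(y).
\end{equation}
For $j\ge1$ and $z\in Z_j$, list $\pi_j^{-1}(z)$ as $y_1,\ldots,y_m$ in nonincreasing order of $V_{j-2}$. Call $i$ the \emph{rank} of $y_i$, and set
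\begin{equation}\label{eq:V}
V_j(z)=\max_{i\le m}\Big((r_j\log i)^{2/3}+V_{j-2}(y_i)\Big).
\end{equation}

{\bf The packing tree.}
For each $z\in Z_j$ we construct a packing tree of size at least $V_j(z)^{3/2}$. Its leaves are within $2s_j$ of $z$, and its radii, if any, are at most $r_j$. For $j\le0$, take the single leaf $z$.

For $j\ge1$, let $i$ attain the maximum in \eqref{eq:V}, and take the trees of $y_1,\ldots,y_i$ at level $j-2$. If $i=1$, use that tree. Otherwise, join them under a root of radius $r_j$. All leaves are within $s_j+2s_{j-2}\le2s_j$ of $z$. Leaves of different subtrees are at distance at least $s_{j-1}-4s_{j-2}=r_j$. The bound on the size holds because $V_{j-2}(y_{i'})\ge V_{j-2}(y_i)$ for all $i'\le i$.

If $D\ge1$, we also form the packing tree with radius $D$ and two leaves at distance $D$. Let $Q$ be the largest size among all these trees. Then $V_j\le Q^{2/3}$ for all $j$, and $\Delta=O(Q+\log N)$.

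{\bf The partition tree.}
For $x\in X$ let $z_{-1}(x)=x$ and $z_j(x)=\pi_j(z_{j-1}(x))$. Fix $x$ and omit it from the notation. For $j\ge1$, let $i_j$ be the rank of $z_{j-1}$ in $\pi_j^{-1}(z_j)$. By \eqref{eq:V}, and then \eqref{eq:greedy} at level $j-1$,
\[
V_j(z_j)\ge(r_j\log i_j)^{2/3}+V_{j-2}(z_{j-1})\ge(r_j\log i_j)^{2/3}+V_{j-2}(z_{j-2}).
\]
Summing over $j$ gives
\begin{equation}\label{eq:tele}
\sum_{j=1}^J(r_j\log i_j)^{2/3}\le V_J(z_J)+V_{J-1}(z_{J-1})\le2Q^{2/3}.
\end{equation}

The sets $\{x:z_j(x)=z\}$ for $z\in Z_j$ are the \emph{clusters} of level $j$. They form nested partitions of $X$. A cluster $C$ of level $j$ has $1+\diam(C)\le1+\frac{16}7s_j\le3s_j$. We turn these partitions into a tree, and bound the sum in Definition~\ref{def:gamma}.

Split each cluster of level $0$ into its points by a star. This contributes at most $(6\log N)^{2/3}$.

Split each cluster of level $j\ge1$ into its subclusters using a path of nodes $u_0,u_1,\ldots$. The children of $u_0$ are $u_1$ and the subclusters of ranks $1$ and $2$. For $g\ge1$, the children of $u_g$ are $u_{g+1}$ and the subclusters with rank in $(2^{2^{g-1}},2^{2^g}]$. Finally, delete empty nodes and contract nodes with a single child.

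The node $u_g$ has at most $2^{2^g}+1$ children, and $\Delta_{u_g}\le3s_j=48r_j$. It lies above the subcluster of rank $i$ only if $g=0$ or $2^{g-1}<\log_2i$. Summing a geometric series, level $j$ contributes $O(r_j^{2/3}+(r_j\log i_j)^{2/3})$ to the sum of $x$. By \eqref{eq:tele} and $r_J\le\Delta$, the size $G$ of the tree satisfies
\[
G^{2/3}=O\big((\log N)^{2/3}+\Delta^{2/3}+Q^{2/3}\big).
\]
Hence $G=O(Q+\log N)$. There are $O(\log(2\Delta))$ levels, and each is processed in time polynomial in $N$. \qed

\begin{thebibliography}{99}\small

\bibitem{ACN} D.~Achlioptas, M.~Chrobak and J.~Noga. Competitive analysis of randomized paging algorithms. \emph{Theoretical Computer Science} 234, 2000.

\bibitem{AT} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.

\bibitem{BB} A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning} 39, 2000.

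\bibitem{BBK} A.~Blum, C.~Burch and A.~Kalai. Finely-competitive paging. \emph{FOCS}, 1999.

\bibitem{BLS} A.~Borodin, N.~Linial and M.~Saks. An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM} 39, 1992.

\bibitem{BDOS} S.~Borst, D.~Dadush, N.~Olver and M.~Sinha. Majorizing measures for the optimizer. arXiv:2012.13306, 2020.

\bibitem{BCNS} N.~Buchbinder, S.~Chen, J.~Naor and O.~Shamir. Unified algorithms for online learning and competitive analysis. \emph{COLT}, 2012.

\bibitem{CL} C.~Coester and J.~R.~Lee. Pure entropic regularization for metrical task systems. \emph{COLT}, 2019.

\bibitem{DGS} A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.

\bibitem{DM} A.~Daniely and Y.~Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. \emph{ALT}, 2019. arXiv:1904.03602.

\bibitem{DLP} J.~Ding, J.~R.~Lee and Y.~Peres. Cover times, blanket times, and majorizing measures. \emph{Annals of Mathematics} 175, 2012.

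\bibitem{EKMW} E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning} 72, 2008.

\bibitem{GVW} S.~Geulen, B.~V\"ocking and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.

\bibitem{HKS} T.~Harada, Y.~Kawase and H.~Sumita. Simultaneous competitive and regret guarantees for TCP acknowledgment. arXiv:2610.13571, 2026.

\bibitem{JEQZ} A.~Jacobsen, E.~Esposito, H.~Qiu and M.~Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

\bibitem{JOWW} K.-S.~Jun, F.~Orabona, R.~Willett and S.~Wright. Improved strongly adaptive online learning using coin betting. \emph{AISTATS}, 2017.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences} 71, 2005.

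\bibitem{KP} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. \emph{NIPS}, 2011.

\bibitem{KLM} T.~Koren, R.~Livni and Y.~Mansour. Multi-armed bandits with metric movement costs. \emph{NIPS}, 2017.

\bibitem{MMRZ} M.~Martin, P.~Mertikopoulos, T.~Rahier and H.~Zenati. Nested bandits. \emph{ICML}, 2022.

\bibitem{MI} N.~Mhaisen and G.~Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

\bibitem{MS} S.~Mukhopadhyay and A.~Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

\bibitem{PDVI} G.~Paschos, A.~Destounis, L.~Vigneri and G.~Iosifidis. Learning to cache with no regrets. \emph{INFOCOM}, 2019.

\bibitem{SNI} T.~Si Salem, G.~Neglia and S.~Ioannidis. No-regret caching via online mirror descent. arXiv:2101.12588, 2021.

\bibitem{Tal} M.~Talagrand. \emph{The Generic Chaining}. Springer, 2005.

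\bibitem{ZHJL} L.~Zhang, L.~He, W.~Jiang and S.~Lu. Revisiting smoothed online learning: competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

\bibitem{ZJYY} L.~Zhang, W.~Jiang, J.~Yi and T.~Yang. Smoothed online convex optimization based on discounted-normal-predictor. \emph{NeurIPS}, 2022.

\bibitem{ZCP} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. Adversarial tracking control via strongly adaptive online learning with memory. \emph{AISTATS}, 2022.

\end{thebibliography}

\end{document}
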